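\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\s}[1]{\mathsf{#1}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rs}{\s{R}^{\star}}
\newcommand{\KL}{d_{\s{KL}}}
\allowdisplaybreaks

\begin{document}
\title{Sharp Thresholds for Semi-Random Detection\\ of Planted Subgraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

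\begin{abstract}
A graph $\Gamma$ is planted with edge probability $p$ in $\calG(n,q)$, and an adversary may delete any non-planted edges. Elimelech and Huleihel bounded the detection threshold in terms of the maximum subgraph density of $\Gamma$. Their bounds differ by a constant factor for small graphs, and by a factor of $\log\log n$ for graphs with more than $\sqrt n$ vertices.

We show that the sharp threshold is not a function of the maximum density. We introduce the \emph{R\'enyi density} $\Lambda(\Gamma)$, an explicit combination of subgraph densities, vertex cover numbers and R\'enyi divergences. Strong detection is always possible when $\Lambda(\Gamma)\ge(1+\eps)\log n$. Conversely, let $\Gamma$ have at most $(1-\eps)n$ vertices and degrees at most $n^{1-\eps}$, and suppose that every $s$ vertices have at most $b$ common neighbors, for some $s=o(\log n)$. Then no test beats a random guess when $\Lambda(\Gamma)+\log b\le(1-\eps)\log n$. This gives the exact constant for all such graphs without large bicliques. We also obtain the exact constant for unbalanced complete bipartite graphs and for all graphs of subpolynomial degree, spanning ones included, and we find the optimal impossibility condition in terms of density and maximum degree.
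\end{abstract}

\section{Introduction}

A basic task in network inference is to decide whether a random graph hides a prescribed structure. The problem was first understood for particular structures, such as dense communities and submatrices \cite{ACV14,BI13}, and more recently for an arbitrary planted graph \cite{EH25a}. Several of the optimal tests count edges or inspect degrees, and they break down if background edges go missing.

Elimelech and Huleihel \cite{EH25b} therefore studied the problem under the monotone adversary of Feige and Krauthgamer \cite{FK00}. Fix $0<q<p<1$ and a graph $\Gamma=\Gamma_n$. The hypotheses are the following.
\begin{itemize}
\item Under $\calH_0$, an adversary receives a sample of $\calG(n,q)$ and deletes any edges it wishes.
\item Under $\calH_1$, the edges of a uniformly random copy of $\Gamma$ appear with probability $p$ and all other pairs with probability $q$. The adversary may delete any edges that do not belong to the copy.
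\end{itemize}
They proved that a scan test succeeds once the maximum subgraph density $\mu(\Gamma)$ exceeds $\log n/\KL(p\|q)$. Their impossibility theorem reaches a smaller multiple of $\log n$ when $|v(\Gamma)|\ll\sqrt n$. For $\sqrt n\le|v(\Gamma)|\ll n$ it requires $\mu(\Gamma)=o(\log n/\log\log n)$. This leaves the following question.

\medskip
\centerline{\fbox{\parbox{0.88\textwidth}{\centering\emph{Where exactly does robust detection become possible, and which features of $\Gamma$ determine this point?}}}}

\paragraph{Main contributions.}
\begin{itemize}
\item \emph{An explicit sharp threshold.} We define the R\'enyi density $\Lambda(\Gamma)$ and prove upper and lower bounds that differ only by a term measuring large bicliques in $\Gamma$ (Theorems~\ref{thm:LB} and~\ref{thm:UB}). Without such bicliques, the optimal risk drops from $1$ to $0$ at $\Lambda(\Gamma)=\log n$. This point can lie a constant factor below the scan bound, even for $C_4$-free graphs.
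\item \emph{The optimal density criterion.} The logarithmic lower bound of \cite{EH25b} involves the R\'enyi divergence of order $2$ and the number of vertices. We prove it for every order $t>1$, with the maximum degree in place of the number of vertices, and show that the result cannot be improved (Corollary~\ref{cor:Renyi}). In particular, the $\log\log n$ gap closes as conjectured in \cite{EH25b}.
\end{itemize}

\paragraph{Related work.}
The closest work is \cite{EH25b}, whose statistical results are recalled in Section~\ref{sec:main}. Huleihel \cite{Hul26} later treated exact recovery under the same adversary. Without an adversary, planted bipartite graphs were studied in \cite{RHS23,CK25}. Our test is close to the max truncated degree test of Chhor and Knight \cite{CK25}, and its use of rare large values is the idea behind higher criticism \cite{DJ04}.

The sub-logarithmic bound of \cite{EH25b} finds a full copy of $\Gamma$ in $\calG(n,q)$ by means of an expectation-threshold estimate \cite{MNSZ22}. Such estimates have since been strengthened by Tran \cite{Tra26}, and a proof of the second Kahn--Kalai conjecture has been announced \cite{Ope26}. These results retain a logarithmic factor in the edge probability. Sharp containment thresholds for classes of low-degree graphs are due to Riordan \cite{Rio00} and Zhukovskii \cite{Zhu25}. Yang \cite{Yan26} handles high-degree vertices, up to constant factors and edge decompositions, through Hall's condition. Even a sharp containment theorem does not answer our question, because a full copy costs $\log(1/q)>\KL(p\|q)$ per edge. We must instead find in $\calG(n,q)$ a \emph{random subgraph of $\Gamma$ with a prescribed law}.

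For this we adapt the minimal fragments of Park and Pham \cite{PP24}, which grew out of \cite{ALWZ21,FKNP21}. We combine them with a truncated likelihood ratio, as in \cite{ACV14,BI13}, and with Strassen's theorem \cite{Str65}. Approximate domination of spread laws by product measures is also discussed in \cite[Sec.~4]{Tra26}. Our layering of $\Gamma$ uses a standard density-maximization step, which also underlies the onion decomposition of \cite{LPRZ25}.

\paragraph{Notation.}
Logarithms are natural, and $a_n\ll b_n$ means that $a_n\le n^{-c}b_n$ for some fixed $c>0$ and all large $n$. A graph $\s H$ has vertex set $v(\s H)$, edge set $e(\s H)$, maximum degree $d_{\max}(\s H)$ and vertex cover number $\tau(\s H)$. Subgraphs are identified with edge sets and have no isolated vertices, unless we say otherwise. We write $e_{\s H}(S)$ for the number of edges inside a vertex set $S$, and $e_{\s H}(S,A)$ for the number between disjoint sets $S$ and $A$. The neighborhood of $v$ in $\Gamma$ is $N(v)$, and $d_A(v)=|N(v)\cap A|$. The random set $\s H_p$ contains each edge of $\s H$ independently with probability $p$.

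Section~\ref{sec:model} gives the model and the graph parameters, and Section~\ref{sec:main} states the results. Sections~\ref{sec:LB} and~\ref{sec:UB} prove the lower and upper bounds. Section~\ref{sec:out} lists what remains open.

\section{Problem Setup and Preliminaries}\label{sec:model}

Throughout, $0<q<p<1$ are fixed, and $\Gamma=\Gamma_n$ is a nonempty graph with at most $n$ vertices, none isolated. The statistician knows $p$, $q$ and $\Gamma$. As in \cite{EH25b}, the adversaries may be randomized and are computationally unbounded, and under $\calH_1$ the adversary knows the planted copy. The risk $\s R(\psi)$ of a test $\psi$ is the supremum, over both adversaries, of the sum of its two error probabilities. Let $\Rs=\inf_\psi\s R(\psi)$. \emph{Strong detection is possible} if $\Rs\to0$, and \emph{weak detection is impossible} if $\Rs\to1$.

Let $\eta(\s H)=|e(\s H)|/|v(\s H)|$ and $\mu(\Gamma)=\max_{\emptyset\ne\s H\subseteq\Gamma}\eta(\s H)$. The R\'enyi divergence of order $t>1$ is
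\[
D_t=D_t(p\|q)\triangleq\frac1{t-1}\log\left(p^tq^{1-t}+(1-p)^t(1-q)^{1-t}\right).
\]
It increases strictly from $D\triangleq\KL(p\|q)$ as $t\downarrow1$ to $D_\infty\triangleq\log(p/q)$ as $t\to\infty$, and $D_2=\log(1+\chi^2(p\|q))$. For $d,y\ge0$ put
\[
g(d,y)\triangleq\inf_{t>1}\left\{dD_t+\frac{y}{t-1}\right\}.
\]

\begin{definition}[R\'enyi density]
The R\'enyi density of $\Gamma$ is
\[
\Lambda(\Gamma)\triangleq\max_{\emptyset\ne\s H\subseteq\Gamma}g\left(\eta(\s H),\log\frac{|v(\s H)|}{\tau(\s H)}\right).
\]
\end{definition}

\begin{definition}[Codegree]
For an integer $s\ge1$, let $b_s(\Gamma)$ be the least integer $b\ge1$ such that every $s$ distinct vertices of $\Gamma$ have at most $b$ common neighbors.
\end{definition}

Thus $b_1(\Gamma)=d_{\max}(\Gamma)$. Every vertex outside a cover has a neighbor in the cover, so $|v(\s H)|\le(1+d_{\max}(\Gamma))\tau(\s H)$. Hence
\begin{equation}\label{eq:sandwich}
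\mu(\Gamma)D\le\Lambda(\Gamma)\le g\big(\mu(\Gamma),\log(1+d_{\max}(\Gamma))\big).
\end{equation}

Let $X_d$ be the log-likelihood ratio of $\s{Bern}(p)^{\otimes d}$ against $\s{Bern}(q)^{\otimes d}$, evaluated at a sample of the former. The next lemma, proved in Appendix~\ref{app}, says that $g(d,y)$ is essentially the upper $e^{-y}$-quantile of $X_d$.

\begin{lemma}\label{lem:g}
\begin{enumerate}
\item[(a)] The function $g$ is positively homogeneous and nondecreasing in each argument. It satisfies $g(d,0)=dD$ and $g(d+d',y)\le g(d,y)+d'D_\infty$ for $d'\ge0$. If $d=O(\log n)$ and $0\le y'=o(\log n)$, then $g(d,y+y')\le g(d,y)+o(\log n)$, uniformly in $y$.
\item[(b)] For all $K,\delta>0$ there is $c>0$ such that, for all integers $0\le d\le K\log n$ and all $y\ge0$,
\[
\pr[X_d>g(d,y)+\delta\log n]\le e^{-y}n^{-c}.
\]
\item[(c)] For every integer $d\ge1$ and every $y\ge0$ there is an integer $j$ such that $\bar p=\pr[\s{Bin}(d,p)\ge j]$ and $\bar q=\pr[\s{Bin}(d,q)\ge j]$ satisfy
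\[
\bar p\ge\frac{e^{-y}}{d+1},\qquad \bar q\le\frac{p(1-q)}{q(1-p)}\,e^{-g(d,y)}\,\bar p.
\]
\end{enumerate}
\end{lemma}

\section{Main Results}\label{sec:main}

\subsection{Statistical limits}

We first recall the known bounds. By \cite[Thm.~1]{EH25b}, strong detection is impossible in two cases. The first is
\begin{equation}\label{eq:old1}
\mu(\Gamma)=o\left(\frac{\log|v(\Gamma)|}{\log\log|v(\Gamma)|}\right)\quad\text{and}\quad|v(\Gamma)|\ll n.
\end{equation}
The second is $\alpha\log|v(\Gamma)|\le\mu(\Gamma)\le\frac{(1-\eps)\alpha}{2+\alpha D_2}\log n$ for some $\alpha>0$. This hypothesis implies
\begin{equation}\label{eq:old2}
\mu(\Gamma)D_2+2\log|v(\Gamma)|\le(1-\eps)\log n.
\end{equation}
By \cite[Thm.~3]{EH25b}, strong detection is possible if $\mu(\Gamma)D\ge(1+\eps)\log n$.

\paragraph{Lower bounds.} Our main result is the following.

\begin{theorem}\label{thm:LB}
Fix $\eps\in(0,1)$. Then $\Rs\to1$ in each of the following cases.
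\begin{enumerate}
\item $|v(\Gamma)|\le(1-\eps)n$, $d_{\max}(\Gamma)\le n^{1-\eps}$, and for some positive integers $s=s_n=o(\log n)$,
\begin{equation}\label{eq:main}
\Lambda(\Gamma)+\log b_s(\Gamma)\le(1-\eps)\log n.
\end{equation}
\item $d_{\max}(\Gamma)=n^{o(1)}$ and $\mu(\Gamma)D\le(1-\eps)\log n$. Here $\Gamma$ may be spanning.
\end{enumerate}
\end{theorem}

Some restriction on the degrees is needed in the first case. A star with $\lfloor cn\rfloor$ leaves, where $q/p<c<1$, has $\Lambda=O(1)$ and $b_2=1$. Yet its center keeps more edges than any vertex of $\calG(n,q)$ has, with high probability.

\paragraph{Upper bounds.} The matching positive result holds for every graph.

\begin{theorem}\label{thm:UB}
Fix $\eps>0$. If $\Lambda(\Gamma)\ge(1+\eps)\log n$, then $\Rs\to0$.
\end{theorem}

The reason for the vertex cover is as follows. A scan over the locations of a cover of $\s H$ involves only $n^{\tau(\s H)}$ candidates, so slightly more than $\tau(\s H)$ further vertices suffice as evidence. The statistician can therefore use only the luckiest vertices outside the cover, those which retained the most planted edges. They form a fraction of about $\tau(\s H)/|v(\s H)|$, and $g$ gives their log-likelihood ratio.

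The two theorems immediately give a sharp threshold.

\begin{corollary}\label{cor:sharp}
Suppose that $|v(\Gamma)|\le(1-\Omega(1))n$, $d_{\max}(\Gamma)\ll n$, and $b_s(\Gamma)=n^{o(1)}$ for some $s=o(\log n)$. Then
\[
\Rs\to1\ \text{ if }\ \limsup_n\frac{\Lambda(\Gamma)}{\log n}<1,\qquad
\Rs\to0\ \text{ if }\ \liminf_n\frac{\Lambda(\Gamma)}{\log n}>1.
\]
For every $\Gamma$ with $d_{\max}(\Gamma)=n^{o(1)}$, of any order, the same conclusion holds with $\mu(\Gamma)D$ in place of $\Lambda(\Gamma)$.
\end{corollary}

We also obtain the best possible criterion of the type \eqref{eq:old1}--\eqref{eq:old2}, with no assumption on bicliques.

\begin{corollary}\label{cor:Renyi}
Fix $\eps>0$ and $t>1$. If $|v(\Gamma)|\le(1-\eps)n$ and
\begin{equation}\label{eq:Renyi}
\mu(\Gamma)D_t+\frac{t}{t-1}\log d_{\max}(\Gamma)\le(1-\eps)\log n,
\end{equation}
then $\Rs\to1$. This is optimal in the following sense. For $\beta\in(0,1)$ let
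\[
\alpha^\star(\beta)\triangleq\sup_{t>1}\frac1{D_t}\left(1-\frac{\beta t}{t-1}\right).
\]
If $\alpha<\alpha^\star(\beta)$, then $\Rs\to1$ for all $\Gamma$ with $\mu(\Gamma)\le\alpha\log n$, $d_{\max}(\Gamma)\le n^\beta$ and $|v(\Gamma)|\le(1-\eps)n$. If $\alpha>\alpha^\star(\beta)$, then $\Rs\to0$ for $\Gamma=K_{\lfloor\alpha\log n\rfloor,\lfloor n^\beta\rfloor}$.
\end{corollary}

Taking $t=2$ covers \eqref{eq:old2}. Taking $t$ large covers every $\Gamma$ with $\mu(\Gamma)=o(\log n)$, $d_{\max}(\Gamma)\ll n$ and $|v(\Gamma)|\le(1-\eps)n$. This includes \eqref{eq:old1}, and for such graphs it confirms the conjecture in \cite[Sec.~3.1]{EH25b}. When $|v(\Gamma)|\ll n$, that conjecture also follows from the standard greedy embedding of degenerate graphs (see \cite[Lemma~5.2]{Yan26}). The substance of our results lies at densities of order $\log n$.

\subsection{Examples}

\begin{example}[Regular graphs]\label{ex:reg}
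For $d$-regular graphs of any order up to $n$, the threshold is $d=2\log n/D$. For instance, the spanning hypercube has $\Rs\to0$ if $\KL(p\|q)>\log4$ and $\Rs\to1$ if $\KL(p\|q)<\log4$. Without an adversary, counting edges detects it for all $p>q$. So the adversary can have a statistical cost at logarithmic density too.
\end{example}

\begin{example}[Points and lines]\label{ex:lines}
Let $m=n^{\gamma+o(1)}$ be prime, with $0<\gamma<1/2$, and let $d=\lfloor\alpha\log n\rfloor$. Let $\Gamma$ be the incidence graph between the points of $\{1,\dots,d\}\times\mathbb F_m$ and the $m^2$ non-vertical lines of $\mathbb F_m^2$. Then $b_2(\Gamma)=1$, $d_{\max}(\Gamma)=m$, $\tau(\Gamma)\le dm$ and $d-o(1)\le\eta(\Gamma)\le\mu(\Gamma)\le d$. By \eqref{eq:sandwich} and Lemma~\ref{lem:g}(a), $\Lambda(\Gamma)=(g(\alpha,\gamma)+o(1))\log n$. The threshold is therefore
\[
\alpha=\sup_{t>1}\frac1{D_t}\left(1-\frac\gamma{t-1}\right)<\frac1D.
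\]
\end{example}

\begin{example}[Complete bipartite graphs]\label{ex:bip}
For $K_{\lfloor\alpha\log n\rfloor,\lfloor n^\beta\rfloor}$ the threshold is $\alpha=\alpha^\star(\beta)$. At this point $\Lambda(\Gamma)=(1-\beta+o(1))\log n$, so the term $\log b_s(\Gamma)$ in \eqref{eq:main} is needed with its full coefficient.
\end{example}

For a numerical comparison, take $(p,q)=(0.9,0.5)$ and graphs with $n^{1/4+o(1)}$ vertices. The bounds of \cite{EH25b} place the critical value of $\mu(\Gamma)/\log n$ between $1.01$ and $2.72$. To two decimals, the true values in Examples~\ref{ex:reg}, \ref{ex:lines} and~\ref{ex:bip} are $2.72$, $1.77$ and $1.28$.

\section{Proof of Lower Bound}\label{sec:LB}

We call the vertices of the ambient graph \emph{hosts}, and assume throughout that $n$ is large. The starting point is a version of \cite[Prop.~1]{EH25b} in which only the retained edges have to be found.

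\begin{prop}\label{prop:red}
Let $\s G\sim\calG(n,q)$, $\Gamma_p$ and a random injection $\phi:v(\Gamma)\to[n]$ be defined on one probability space, with arbitrary dependence. Then $\Rs\ge\pr[\phi(\Gamma_p)\subseteq\s G]$.
\end{prop}

\begin{proof}
Relabel the hosts by an independent uniform permutation. This preserves the law of $\s G$, and it makes $\phi$ uniform and independent of $\Gamma_p$. Under $\calH_0$, the adversary samples $(\phi,\Gamma_p)$ conditionally on $\s G$ and outputs $\phi(\Gamma_p)\cap\s G$. Under $\calH_1$, it deletes all non-planted edges, so its output has the law of $\phi(\Gamma_p)$. The total variation distance between the two outputs is at most $\pr[\phi(\Gamma_p)\not\subseteq\s G]$.
\end{proof}

The next proposition provides such a coupling for graphs of small degree. It allows the law of the injection to be prescribed, which we will need when treating one part of $\Gamma$ at a time.

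\begin{prop}\label{prop:key}
Fix $c,K>0$ and a sequence $2\le\Delta=n^{o(1)}$. The following holds for large $n$. Let $\s H$ be a graph on at most $n$ vertices, possibly with isolated ones, such that $d_{\max}(\s H)\le\Delta$ and $e_{\s H}(S)\le K|S|\log n$ for all $S$. Let $P$ be a set of at most $n$ hosts. Let $\phi:v(\s H)\to P$ be a random injection, which may be undefined with positive probability. Suppose that numbers $\theta_v(x)\ge0$ satisfy
\begin{enumerate}
\item[(i)] $\pr[\phi\text{ is defined and }\phi|_S=f]\le\prod_{v\in S}\theta_v(f(v))$ for all $S\subseteq v(\s H)$ and $f:S\to P$;
\item[(ii)] $\sum_v\theta_v(x)\le n^c$ for all $x\in P$;
\item[(iii)] $\prod_{v\in S}\max_x\theta_v(x)\le n^{-4c|S|}\exp(-De_{\s H}(S))$ for all $S\subseteq v(\s H)$.
\end{enumerate}
Let $\s H_p$ be independent of $\phi$. Then the pair $(\phi,\s H_p)$ can be coupled with $W\sim\calG(P,q)$ so that
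\[
\pr[\phi\text{ is defined and }\phi(\s H_p)\not\subseteq W]\le n^{-c/2}.
\]
\end{prop}

These two propositions already give the second case of the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:LB}, case 2]
Take $\s H=\Gamma$, $P=[n]$ and a uniform injection $\phi$. Since $n(n-1)\cdots(n-k+1)\ge(n/e)^k$, condition (i) holds with $\theta_v(x)=e/n$. Since $De_\Gamma(S)\le(1-\eps)|S|\log n$, conditions (ii) and (iii) hold with $c=\eps/5$. Now apply Propositions~\ref{prop:key} and~\ref{prop:red}.
\end{proof}

We prove Proposition~\ref{prop:key} next. Sections~\ref{sec:layers}--\ref{sec:embed} then treat the first case.

\subsection{Proof of Proposition~\ref{prop:key}}

We plant $\phi(\s H_p)$ in a slightly sparser random graph and remove the planted part in $O(\log n)$ rounds. Its large components are controlled by their likelihood ratio, and its small components are traded for sprinkled edges.

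\paragraph{Step 1: increasing families.}
We use the finite form of Strassen's theorem \cite{Str65}: two random subsets $Y,W$ of a finite set can be coupled with $\pr[Y\not\subseteq W]\le\delta$ if and only if $\pr[Y\in\calU]\le\pr[W\in\calU]+\delta$ for every increasing family $\calU$. Put $\phi(\s H_p)=\emptyset$ when $\phi$ is undefined. A coupling of this image with $W$ extends to $(\phi,\s H_p)$ by conditional sampling. It thus suffices to prove
\begin{equation}\label{eq:goal}
\pr[\phi(\s H_p)\in\calU]\le\pr[W\in\calU]+n^{-c/2}
\end{equation}
for every increasing family $\calU$ of graphs on $P$ with $\emptyset\notin\calU$. Replace $\calU$ by the increasing family generated by its members of maximum degree at most $\Delta$. This keeps the left side and does not increase the right side. Now every graph in $\calU$ contains a \emph{witness}, by which we mean a member of $\calU$ of maximum degree at most $\Delta$. All events below are understood to include that $\phi$ is defined.

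\paragraph{Step 2: planting.}
Set
\[
J=\lceil\log_2n\rceil,\qquad\zeta=(\log n)^{-2},\qquad q_0=q-J\zeta=q-o(1),\qquad C=\lceil\sqrt{\log n}\rceil.
\]
Let $W_0\sim\calG(P,q_0)$ and $W_1,\dots,W_J\sim\calG(P,\zeta)$. Let $\xi$ contain each edge of $\s H$ independently with probability $(p-q_0)/(1-q_0)$. All of these objects and $\phi$ are independent. The union $W_0\cup\dots\cup W_J$ is stochastically dominated by $W$. For $T\subseteq e(\s H)$ write
\[
W_0^T=W_0\cup\phi(\xi\cap T).
\]
Given $\phi$, this graph has independent edges, with probability $p$ on $\phi(T)$ and $q_0$ elsewhere. We may therefore take $\s H_p=\{e\in e(\s H):e\in\xi\text{ or }\phi(e)\in W_0\}$.

For a vertex set $S$, let $L_S$ be the likelihood ratio, of $p$ against $q_0$, of the states in $\s H_p$ of the edges inside $S$. Let $\calT$ be the event that
\[
L_S\le\exp(De_{\s H}(S))\,n^{c|S|}\quad\text{for all connected $S$ with }|S|\ge C.
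\]
Fix $t>1$ such that $D_t(p\|q_0)\le D+c/(2K)$ for large $n$. By Markov's inequality for $L_S^{t-1}$, a given set of size $k$ violates the bound with probability at most $n^{-(t-1)ck/2}$. There are at most $n\Delta^{2k}$ connected sets of size $k$, because each is the range of a walk of length $2(k-1)$. Summing over $k\ge C$ shows that $\calT$ fails with probability $n^{-\omega(1)}$.

\paragraph{Step 3: fragments.}
A component of an edge set is \emph{large} if it has at least $C$ vertices, and \emph{small} otherwise. A small component with $k$ vertices has at most $Ck$ edges. A \emph{fragment} is a set $T\subseteq e(\s H)$ each of whose large components is an induced subgraph of $\s H$. Let $T^+$ and $T^-$ be the unions of its large and its small components. Let $\calI_j$ be the event that some fragment $T$ satisfies
\[
|v(T)|\le n2^{-j}\quad\text{and}\quad W_0^{T^+}\cup\phi(T^-)\cup W_1\cup\dots\cup W_j\in\calU.
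\]
If $\phi(\s H_p)\in\calU$, then $\calI_0$ holds with $T=e(\s H)$. If $\calI_J$ holds, then $T$ is empty and $W_0\cup\dots\cup W_J\in\calU$. So \eqref{eq:goal} follows once we prove
\begin{equation}\label{eq:round}
\pr[\calT\cap\calI_{j-1}\setminus\calI_j]\le n^{-2c/3},\qquad1\le j\le J.
\end{equation}

Fix $j$, and put $m=n2^{-(j-1)}$ and $W'=W_1\cup\dots\cup W_{j-1}$. We may assume $m\ge2$, since otherwise the fragment in $\calI_{j-1}$ is empty and $\calI_j$ holds. Call a fragment $T$ \emph{feasible} if $|v(T)|\le m$ and there is an edge set $F$ with
\begin{equation}\label{eq:feas}
F\subseteq W_j\cup\phi(T^-),\qquad|F|\le C(m-|v(T^+)|),\qquad W_0^{T^+}\cup W'\cup F\in\calU.
\end{equation}
The fragment in $\calI_{j-1}$ is feasible, with $F=\phi(T^-)$. If $\calI_j$ fails, every feasible fragment has more than $m/2$ vertices.

\paragraph{Step 4: a minimal feasible fragment.}
Fix a deterministic rule whose input is three graphs $Z,Z',W'$ and an integer $a$. It returns a set $F\subseteq Z'$ with $|F|\le C(m-a)$ and a witness $U\subseteq Z\cup W'\cup F$. If no such pair exists, it returns $F=U=\emptyset$. Say that an injection $f:v(T)\to P$ \emph{fits} $(F,U)$ if $f(T^-)\subseteq F$ and every large component of $T$ has a spanning tree that $f$ maps into $U$.

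Let $T$ be an inclusion-minimal feasible fragment. Let $(F,U)$ be the output of the rule for
\begin{equation}\label{eq:input}
Z=W_0^{T^+},\qquad Z'=W_j\cup\phi(T^-),\qquad a=|v(T^+)|.
\end{equation}
By feasibility, $U$ is a witness. We claim that $\phi|_{v(T)}$ fits $(F,U)$. Put
\[
T_1=\{e\in T^-:\phi(e)\in F\}\cup\{e\in T^+:\phi(e)\in U\}.
\]
Obtain $T_2$ from $T_1$ by replacing each large component with the subgraph of $\s H$ induced on its vertices. Such a component lies in a large, and hence induced, component of $T$. So $T_2$ is a fragment contained in $T$, and $T_2^+\subseteq T^+$.

We check that $T_2$ satisfies \eqref{eq:feas} with $F_2=F\cup\phi(T_2^-\cap T^+)$. First, every edge of $F\setminus W_j$ lies in $\phi(T_1\cap T^-)\subseteq\phi(T_2^-)$, so $F_2\subseteq W_j\cup\phi(T_2^-)$. Second, $T_2^-\cap T^+$ consists of small components on vertices of $v(T^+)\setminus v(T_2^+)$, so
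\[
|F_2|\le C(m-a)+C(a-|v(T_2^+)|)=C(m-|v(T_2^+)|).
\]
Third, an edge of $U$ outside $W_0\cup W'\cup F$ equals $\phi(e)$ for some $e\in\xi\cap T^+$, and then $e\in T_1\subseteq T_2$. This edge lies in $W_0^{T_2^+}$ if $e\in T_2^+$, and in $F_2$ otherwise. Hence $U\subseteq W_0^{T_2^+}\cup W'\cup F_2$.

By minimality, $T_2=T$. Thus $T^-\subseteq T_1$, and the components of $T_1$ have the same vertex sets as those of $T$. This proves the claim.

\paragraph{Step 5: change of measure and counting.}
Take a union bound over all fragments $T$ with $m/2<|v(T)|\le m$. Fix $T$ and condition on $\phi$ and $W'$. The law of the pair $(Z,Z')$ in \eqref{eq:input} has a density with respect to the law of $(W_0,W_j)$. At the realized pair, this density is $\zeta^{-|T^-|}\prod_SL_S$, where $S$ runs over the vertex sets of the large components of $T$. On $\calT$ it is at most $\zeta^{-Cm}e^{D|T^+|}n^{ca}$.

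Let $(F_a,U_a)$ be the output of the rule for the input $(W_0,W_j,W',a)$. This pair is independent of $\phi$. The density bound, Step 4 and condition (i) show that the left side of \eqref{eq:round} is at most
\begin{equation}\label{eq:sum}
\zeta^{-Cm}\sum_{0\le a\le m}\E\sum_{(T,f)}e^{D|T^+|}\,n^{ca}\prod_{v\in v(T)}\theta_v(f(v)).
\end{equation}
Here $T$ runs over fragments with $|v(T^+)|=a$ and $m/2<|v(T)|\le m$, and $f$ runs over injections that fit $(F_a,U_a)$. Fix $(F_a,U_a)$. We bound the contributions of $T^+$ and $T^-$ separately.

A large component on $k$ vertices, together with the restriction of $f$ to it, is determined by a walk of length $2(k-1)$ around a spanning tree and by the image of that walk in $U_a$. Both graphs have degrees at most $\Delta$, and $k\ge C$, so there are at most $n^2\Delta^{4k}\le n^{ck}$ choices. By (iii), each has weight at most $n^{-3ck}$ in \eqref{eq:sum}. There are at most $2^a$ lists of component sizes with sum $a$. Hence $T^+$ contributes at most $2^an^{-2ca}$.

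The set $T^-$, together with the restriction of $f$ to it, is determined by the subset $F'=f(T^-)$ of $F_a$ and the homomorphism $f^{-1}:F'\to\s H$. There are at most $2^{Cm}$ subsets $F'$. In a component of $F'$ with $k\ge2$ vertices, choose the preimages along a spanning tree. The root contributes at most $n^c$, by (ii). Each later vertex contributes at most $\Delta n^{-4c}\le n^{-3c}$, by (iii) for singletons. The component therefore contributes at most $n^{c-3c(k-1)}\le n^{-ck}$, and $F'$ contributes at most $n^{-c|v(F')|}$.

Only subsets with $a+|v(F')|>m/2$ occur. Since $(2/\zeta)^C=n^{o(1)}$, the sum \eqref{eq:sum} is at most
\[
(m+1)\,2^m\,(2/\zeta)^{Cm}\,n^{-cm/2}\le n^{-cm/3}\le n^{-2c/3}.
\]
This proves \eqref{eq:round}, and with it the proposition.\qed

\subsection{Layers and stages}\label{sec:layers}

For the rest of Section~\ref{sec:LB}, assume the first case of Theorem~\ref{thm:LB}. We split $\Gamma$ into layers of small internal degree and embed them one after another. A vertex that retains unusually many edges is embedded ahead of its layer, so that its neighbors can bear part of its cost.

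Write $\mu=\mu(\Gamma)$ and $\Lambda=\Lambda(\Gamma)$, and set
\[
\bar d=\mu+\frac{\eps}{8D}\log n,\qquad\ell=\Lambda+\frac\eps2\log n,\qquad\pi(d)=\pr[X_d>\ell].
\]
By \eqref{eq:sandwich} and \eqref{eq:main},
\begin{equation}\label{eq:const}
D\bar d\le\Lambda+\frac\eps8\log n\le\left(1-\frac{7\eps}8\right)\log n,\qquad b_s(\Gamma)e^\ell\le n^{1-\eps/2}.
\end{equation}
Let $c_1$ be the constant of Lemma~\ref{lem:g}(b) for $K=1/D$ and $\delta=\eps/8$.

\begin{lemma}\label{lem:layers}
There are sets $v(\Gamma)=A_0\supseteq A_1\supseteq\dots\supseteq A_J=\emptyset$, with $J=O(\log n)$, such that every layer $V_i=A_i\setminus A_{i+1}$ has the following properties.
\begin{enumerate}
\item[(a)] $e_\Gamma(S)+e_\Gamma(S,A_{i+1})\le\bar d|S|$ for all $S\subseteq V_i$.
\item[(b)] $d_{A_i}(v)\le\log^3n$ for all $v\in V_i$.
\item[(c)] $\sum_{w\in N(v)\setminus A_i}\pi(d_{A_i}(w))\le n^{-c_1/2}$ for all $v\in V_i$.
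\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $A=A_i\ne\emptyset$ has been constructed. By (a) for singletons in the previous layers, $d_A(w)\le\bar d$ for all $w\notin A$. For $1\le d\le\bar d$, let $B_d=\{w\notin A:d_A(w)=d\}$. We claim that
\begin{equation}\label{eq:Bd}
|B_d|\,\pi(d)\le|A|\,n^{-c_1}\log n.
\end{equation}
If $|B_d|\le|A|\log n$, this follows from \eqref{eq:const} and Lemma~\ref{lem:g}(b) with $y=0$. Otherwise, let $\s H$ consist of the edges between $A$ and $B_d$. Then $\eta(\s H)\ge d|B_d|/(|A|+|B_d|)\ge d-O(1)$ and $|v(\s H)|/\tau(\s H)\ge|B_d|/|A|$. For $y=\log(|B_d|/|A|)$, the definition of $\Lambda$ and Lemma~\ref{lem:g}(a) give $g(d,y)\le\Lambda+O(1)$. Lemma~\ref{lem:g}(b) now gives $\pi(d)\le e^{-y}n^{-c_1}$, which implies \eqref{eq:Bd}.

Let $Z$ be the set of $v\in A$ that violate the inequality in (b) or in (c). The left sides in (b) sum over $v\in A$ to at most $2\mu|A|$. Those in (c) sum to $\sum_dd|B_d|\pi(d)$. Hence
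\[
|Z|\le\left(\frac{2\mu}{\log^3n}+\bar d^{\,2}n^{-c_1/2}\log n\right)|A|=o(|A|).
\]
Let $A_{i+1}$ maximize $e_\Gamma(S)-\bar d|S|$ over $Z\subseteq S\subseteq A$. Maximality gives (a), and $Z\subseteq A_{i+1}$ gives (b) and (c). Comparison with $S=Z$ gives $(\bar d-\mu)|A_{i+1}|\le\bar d|Z|$. So $|A_{i+1}|=O(|Z|)\le|A_i|/2$, and the construction ends after $O(\log n)$ steps.
\end{proof}

Now sample $\Gamma_p$. The \emph{pattern} of $v\in V_i$ records which edges from $v$ to $A_{i+1}$ are retained. The patterns of distinct vertices are independent. For $i\le j<J$, let $X_{v,j}$ be the log-likelihood ratio, of $p$ against $q$, of the states of the edges from $v$ to $A_{j+1}$. The \emph{level} of $v$ is the least $j\ge i$ with $X_{v,j}\le\ell$. It exists because $X_{v,J-1}=0$. Call $v$ \emph{ordinary} if
\begin{equation}\label{eq:ordinary}
X_{v,i}\le D\,d_{A_{i+1}}(v)+\frac\eps8\log n,
\end{equation}
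and \emph{exceptional} otherwise. By \eqref{eq:const}, an ordinary vertex of $V_i$ has level $i$. By Lemma~\ref{lem:g}(b), each vertex is exceptional with probability at most $n^{-c_1}$.

\begin{lemma}\label{lem:few}
There is a constant $r_0$ such that, with probability at least $1-1/n$, for all $i$ every $v\in V_i$ has at most $r_0$ exceptional neighbors of level at least $i$.
\end{lemma}

\begin{proof}
A neighbor $w\notin A_i$ of level at least $i$ has $X_{w,i-1}>\ell$, an event of probability $\pi(d_{A_i}(w))$. By Lemma~\ref{lem:layers}(b),(c), the number in question has mean at most $n^{-c_1}\log^3n+n^{-c_1/2}\le2n^{-c_1/2}$. It is a sum of independent indicators, so it exceeds $r_0$ with probability at most $(2n^{-c_1/2})^{r_0}$. Take $r_0=\lceil5/c_1\rceil$ and sum over $v$.
\end{proof}

Since $\Gamma$ is $\lfloor2\mu\rfloor$-degenerate, we can fix a proper coloring with $O(\log n)$ colors. Arrange the vertices in $O(\log^2n)$ \emph{stages}, going through the levels $j=J-1,\dots,0$. At level $j$ there is first one \emph{exceptional stage} for each color, consisting of the exceptional vertices of that level and color. Then comes one \emph{ordinary stage}, consisting of the ordinary vertices of $V_j$. The stage of a vertex is a function of its pattern. All of $A_{j+1}$ comes before the stages of level $j$.

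The \emph{record} of a stage lists its vertices, their patterns, and the states of the edges among them. An exceptional stage spans no edges. Given the records of the earlier stages, the patterns of the remaining vertices are independent, and each is conditioned only on its vertex not belonging to an earlier stage.

\subsection{Competition for hosts}

The next lemma bounds the total demand placed on one host. It is the only place where the codegree and maximum degree assumptions are used.

\begin{lemma}\label{lem:load}
Fix $K_0>0$. Let $V',Y\subseteq v(\Gamma)$, and let $x\in\{0,1\}^{V'}$ have independent $\s{Bern}(q)$ coordinates. For $v\in Y$, let $h_v(x)$ depend only on the coordinates in a set $I_v\subseteq N(v)\cap V'$ of size $O(\log n)$. Suppose that
\[
0\le h_v\le K_0e^\ell\quad\text{and}\quad\E[h_v\mid x_I]\le K_0(p/q)^{|I\cap I_v|}\quad\text{for all }I\subseteq V'.
\]
Then $\pr\left[\sum_{v\in Y}(h_v-\E h_v)>n^{1-\eps/8}\right]\le n^{-10}$.
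\end{lemma}

\begin{proof}
Put $\tilde h_v=h_v+K_0$, so that $|h_v-\E h_v|\le\tilde h_v$. Let $|I|=O(\log n)$. At most $|I|d_{\max}(\Gamma)$ vertices $v$ have $I_v\cap I\ne\emptyset$, and at most $\binom{|I|}sb_s(\Gamma)$ have $|I_v\cap I|\ge s$. Since $s=o(\log n)$, both $\binom{|I|}s$ and $(p/q)^s$ are at most $n^{o(1)}$. By \eqref{eq:const},
\begin{equation}\label{eq:meet}
\sum_{v:\,I_v\cap I\ne\emptyset}\E[\tilde h_v\mid x_I]\le n^{o(1)}\left(d_{\max}(\Gamma)+b_s(\Gamma)e^\ell\right)\le n^{1-\eps/2+o(1)}.
\end{equation}
The same sum over all $v\in Y$ is therefore $O(n)$.

Fix an even integer $r>80/\eps$, and expand the $r$th moment of $\sum_v(h_v-\E h_v)$ as a sum over tuples $(v_1,\dots,v_r)$. A term vanishes unless every $I_{v_i}$ meets $I_{v_{i'}}$ for some $i'\ne i$. In that case the intersection graph on $\{1,\dots,r\}$ has at most $r/2$ components. So the tuple can be reordered so that at least $r/2$ of its sets meet an earlier one. There are at most $r!\,2^r$ choices for the order and for the positions with this property.

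For each choice, bound the factors by $\tilde h_{v_i}$ and sum over $v_r,v_{r-1},\dots,v_1$ in turn. When summing over $v_i$, condition on $x_I$ for $I=\bigcup_{i'<i}I_{v_{i'}}$. At least $r/2$ of these sums obey \eqref{eq:meet}, and the others are $O(n)$. The moment is thus at most $n^{r(1-\eps/4)+o(1)}$. Markov's inequality bounds the probability by $n^{-r\eps/8+o(1)}\le n^{-10}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:LB}, case 1}\label{sec:embed}

We generate $\s G$, the injection $\phi$ and the records together, stage by stage. The graph will have exactly the law $\calG(n,q)$. The records will have nearly their \emph{true} law, meaning the law induced by $\Gamma_p$ in Section~\ref{sec:layers}. The construction may fail, in which case all pairs not yet drawn are drawn independently with probability $q$. Put
\[
c_2=\min\{c_1/2,\eps/10\},\qquad M=n^{1-c_2}.
\]

Fix a stage of level $j$. Condition on everything generated before it, and assume no failure so far. Let $V'\supseteq A_{j+1}$ be the set of vertices already placed. The \emph{extra neighbors} of an unplaced vertex $v$ are its neighbors in $V'\setminus A_{j+1}$. They are exceptional and have level at least $j$, while $v\in V_i$ for some $i\le j$. We declare failure if some unplaced vertex has more than $r_0$ extra neighbors. This rule depends only on the records. By Lemma~\ref{lem:few}, under their true law it is ever triggered with probability at most $1/n$. Assume now that it is not triggered.

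\paragraph{Target laws.}
For an unplaced vertex $v$, let $\rho_v$ be the true probability that $v$ belongs to the present stage. Let $a_v$ be the same probability conditioned on $v$ not belonging to an earlier stage. Let $Y$ be the set of unplaced vertices with $a_v>0$. We give each $v\in Y$ a rate $\lambda_v$.
\begin{itemize}
\item In an ordinary stage, $Y=V_j\setminus V'$, and $a_v=1$ and $\rho_v\ge1/2$ on $Y$. Put $\lambda_v=1$.
\item In an exceptional stage, put $\lambda_v=-\log(1-a_v)$. The conditioning event contains the event that $v$ is ordinary, so $a_v\le2\rho_v\le2n^{-c_1}$. Hence $\lambda_v\le2a_v$ and $\sum_{v\in Y}\lambda_v\le M$.
\end{itemize}
In both cases $\lambda_v\le4\rho_v$.

The \emph{row} of a host is its adjacency vector to $\phi(V')$, viewed as an element of $\{0,1\}^{V'}$. For $v\in Y$, define a joint law of a pattern and a row as follows. Draw the pattern of $v$ conditioned on $v$ belonging to the present stage. Let the row agree with the pattern on $N(v)\cap A_{j+1}$, equal $1$ on the extra neighbors, and have independent $\s{Bern}(q)$ entries elsewhere.

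Let $f_v$ be the density of this row with respect to $\s{Bern}(q)^{\otimes V'}$, and let $h_v=\lambda_vf_v$, so that $\E h_v=\lambda_v$. Write $X_{v,j}(x)$ for the log-likelihood ratio of the coordinates of $x$ in $N(v)\cap A_{j+1}$. With $K_0=4q^{-r_0}$, we have
\begin{equation}\label{eq:hv}
h_v(x)\le K_0\,e^{X_{v,j}(x)}\,\mathbf 1\{X_{v,j}(x)\le\ell\}.
\end{equation}
The function $h_v$ depends only on the at most $\bar d+r_0$ coordinates in $N(v)\cap V'$. Each factor of $e^{X_{v,j}(x)}$ has mean $1$ and is at most $p/q$. So Lemma~\ref{lem:load} applies, and for every fixed $Y'\subseteq Y$ a $\s{Bern}(q)$ row $x$ satisfies
\begin{equation}\label{eq:load}
\sum_{v\in Y'}h_v(x)\le M+\sum_{v\in Y'}\lambda_v
\end{equation}
with probability at least $1-n^{-10}$.

\paragraph{Assigning hosts.}
Open a \emph{pool} $P$ of hosts that belong to no earlier pool. Its size is $\lceil M\log^2n\rceil$ in an exceptional stage and $|Y|+\lceil M\log^2n\rceil$ in an ordinary stage. All pools together contain at most $|v(\Gamma)|+o(n)\le n$ hosts. Draw the pairs between $P$ and the earlier pools independently with probability $q$.

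We assign hosts by rejection sampling in continuous time. Let $Y'$ be the set of vertices of $Y$ that have no host yet, and let $R=M+\sum_{v\in Y'}\lambda_v$. Wait an exponential time of rate $R$, and read the row $x$ of the next host of $P$ in a fixed order. Fail if no host is left or if \eqref{eq:load} is violated. Otherwise, give the host to $v\in Y'$ with probability $h_v(x)/R$, and discard it with the remaining probability. If $v$ receives the host, draw its pattern conditionally on the row $x$, using the joint law above. Repeat until time $1$ in an exceptional stage, and until $Y'=\emptyset$ in an ordinary stage.

Compare one step with an ideal step, which selects $v\in Y'$ with probability $\lambda_v/R$ together with a row of density $f_v$, and otherwise reports a discard. The two give equal mass to every outcome $(v,x)$ with $x$ satisfying \eqref{eq:load}. Since $\sum_vh_v\le K_0n^2$, their total variation distance is at most $n^{-7}$. There are at most $n$ steps.

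In the ideal process, the vertices are selected at independent exponential times of rates $\lambda_v$, and discards occur at rate $M$. In an exceptional stage, each $v$ is thus selected independently with probability $1-e^{-\lambda_v}=a_v$. The number of steps is dominated by a Poisson variable of mean $2M$. In an ordinary stage, all of $Y$ is selected by time $2\log n$ with probability at least $1-1/n$. The number of discards up to that time is dominated by a Poisson variable of mean $2M\log n$. In both cases the pool runs out with probability $O(1/n)$. It follows that the selected vertices and their patterns have their true conditional law, up to total variation distance $O(1/n)$.

\paragraph{Edges inside the pool.}
In an exceptional stage, draw these pairs independently with probability $q$. In an ordinary stage, condition on all pairs between $P$ and the earlier pools. Declare failure if some row violates \eqref{eq:load} for $Y'=Y$, which has probability at most $n^{-9}$. The assignment procedure now defines a random injection $\phi|_Y$, undefined when the procedure fails.

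We apply Proposition~\ref{prop:key} to this injection and to the graph induced on $Y$, with
\[
c=\eps/8,\qquad K=1/D,\qquad\Delta=\log^3n,\qquad\theta_v(z)=h_v(x_z)/M,
\]
where $x_z$ is the row of the host $z$. The degree bound is Lemma~\ref{lem:layers}(b). Condition (i) holds because, given all previous steps, $z$ goes to $v$ with probability at most $\theta_v(z)$. Condition (ii) holds because $\sum_v\theta_v(z)\le1+n/M\le n^{\eps/8}$. For (iii), inequalities \eqref{eq:ordinary} and \eqref{eq:hv} give $h_v\le K_0\exp(Dd_{A_{j+1}}(v))n^{\eps/8}$. By Lemma~\ref{lem:layers}(a) and \eqref{eq:const}, every $S\subseteq Y$ then satisfies
\[
e^{De_\Gamma(S)}\prod_{v\in S}\max_z\theta_v(z)\le\left(K_0e^{D\bar d}n^{\eps/8+c_2-1}\right)^{|S|}\le\left(K_0n^{c_2-3\eps/4}\right)^{|S|}\le n^{-\eps|S|/2}.
\]

Draw $\phi|_Y$, the states of the edges inside $Y$, and the graph $W$ on $P$ from the resulting coupling. Draw the patterns of $Y$ from their conditional law given $\phi|_Y$ and the rows. This leaves the law of the assignment procedure unchanged, and the states inside $Y$ are $\s{Bern}(p)$ variables independent of it and of each other. Use $W$ as the restriction of $\s G$ to $P$. Declare failure if the image of a retained edge inside $Y$ is missing from $W$, which has probability at most $n^{-\eps/16}$.

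\paragraph{Completing the coupling.}
After the last stage, draw all remaining pairs independently with probability $q$. Given the history before a stage, the set of pairs drawn in that stage is determined, and these pairs are independent $\s{Bern}(q)$ variables. Indeed, $W$ has law $\calG(P,q)$ for every value of the pairs between $P$ and the earlier pools. Hence $\s G\sim\calG(n,q)$.

Unless the rule on extra neighbors is triggered, each of the $O(\log^2n)$ records has its true conditional law up to total variation distance $n^{-\Omega(1)}$, with failure counted as a separate outcome. We can therefore couple the construction with $\Gamma_p$ so that, with probability $1-o(1)$, there is no failure and the generated records are those of $\Gamma_p$.

On this event, consider an edge $uv\in\Gamma_p$, where $v$ is placed at level $j$ and $u$ is placed no later. If $u$ and $v$ share a stage, then that stage is ordinary and $\phi(u)\phi(v)\in W$. If $u\in A_{j+1}$, then $uv$ is part of the pattern of $v$, and the row of $\phi(v)$ agrees with the pattern at $u$. In the remaining case, $u$ is an extra neighbor of $v$, and the row equals $1$ at $u$. Thus $\phi(\Gamma_p)\subseteq\s G$, and Proposition~\ref{prop:red} gives $\Rs\to1$.\qed

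\section{Proofs of Upper Bounds}\label{sec:UB}

Both tests in this section are increasing functions of the observed graph. It therefore suffices to bound their Type-I error on $\calG(n,q)$, and their Type-II error on the graph consisting of the retained planted edges alone.

\begin{prop}\label{prop:test}
Fix $\eps>0$. Let $A,B\subseteq v(\Gamma)$ be disjoint and nonempty, with $|B|\ge|A|\log^3n$. For each $v\in B$, let $N_v\subseteq N(v)\cap A$ have size $d$, where $1\le d=O(\log n)$. Suppose that there are at most $|B|/b$ distinct sets among the $N_v$, and that
\[
g\big(d,\log(|B|/|A|)\big)+\log b\ge(1+\eps)\log n.
\]
Then $\Rs\to0$.
\end{prop}

We first deduce the remaining results from this proposition.

\begin{proof}[Proof of Theorem~\ref{thm:UB}]
Write $\mu=\mu(\Gamma)$. For those $n$ with $\mu D\ge(1+\eps/2)\log n$, use the scan test of \cite{EH25a,EH25b}. Let $\s H$ be a densest subgraph, and fix $\kappa\in(q,p)$ with $(1+\eps/2)\KL(\kappa\|q)>D$. Reject $\calH_0$ if some copy of $\s H$ in the complete graph contains at least $\kappa|e(\s H)|$ observed edges. The Type-I error is at most $(ne^{-\mu\KL(\kappa\|q)})^{|v(\s H)|}\to0$. The Type-II error vanishes by the law of large numbers.

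For the other $n$ we have $\mu D<(1+\eps/2)\log n$. Let $\s H$ attain $\Lambda(\Gamma)$, and let $A$ be a minimum vertex cover of $\s H$. Then $|v(\s H)|>|A|\log^5n$, since otherwise Lemma~\ref{lem:g}(a) would give $\Lambda(\Gamma)\le\mu D+o(\log n)$. Put $d=\lfloor\eta(\s H)\rfloor$, which is positive because $\eta(\s H)D_\infty\ge\Lambda(\Gamma)$. Let $B$ be the set of vertices outside $A$ whose degree in $\s H$ is at least $d$. Every edge of $\s H$ not inside $A\cup B$ has an endpoint of degree at most $d-1$, so
\[
\eta(\s H)|v(\s H)|\le\mu(|A|+|B|)+(\eta(\s H)-1)|v(\s H)|.
\]
Hence $|B|\ge|v(\s H)|/\mu-|A|\ge|v(\s H)|/(2\mu)\ge|A|\log^3n$. As $\log(2\mu)=o(\log n)$, Lemma~\ref{lem:g}(a) gives $g(d,\log(|B|/|A|))\ge\Lambda(\Gamma)-o(\log n)$. All $\s H$-neighbors of $v\in B$ lie in $A$, and we let $N_v$ consist of any $d$ of them. Now apply Proposition~\ref{prop:test} with $b=1$ and with $\eps/2$ in place of $\eps$.
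\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:Renyi}]
Condition \eqref{eq:Renyi} implies $d_{\max}(\Gamma)\le n^{1-\eps}$. By \eqref{eq:sandwich}, it also implies $\Lambda(\Gamma)+\log b_1(\Gamma)\le(1-\eps)\log n+O(1)$. So Theorem~\ref{thm:LB} applies with $s=1$ and $\eps/2$. This proves the first assertion, and with it the case $\alpha<\alpha^\star(\beta)$.

If $\alpha>\alpha^\star(\beta)$, then $\alpha D_t+\beta t/(t-1)\ge1+(\alpha-\alpha^\star(\beta))D$ for all $t>1$. Hence $g(\alpha,\beta)+\beta>1$. Let $A$ and $B$ be the small and large sides of the complete bipartite graph, and take $N_v=A$ and $b=|B|$. By Lemma~\ref{lem:g}(a), the hypothesis of Proposition~\ref{prop:test} holds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:test}]
Put $y=\log(|B|/|A|)-3\log\log n\ge0$, and take $j,\bar p,\bar q$ from Lemma~\ref{lem:g}(c). Let
\[
m=\frac{|B|\bar p}2\ge\frac{|A|\log^3n}{2(d+1)}=\omega(|A|).
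\]
The test rejects $\calH_0$ if there is an injection $f:A\to[n]$ for which at least $m$ hosts outside $f(A)$ are \emph{heavy}. Here a host is heavy if it has at least $j$ neighbors in $f(N_v)$ for some $v\in B$.

Under $\calH_1$, let $f$ be the planted location of $A$. The number of $v\in B$ that retain at least $j$ edges to $N_v$ has law $\s{Bin}(|B|,\bar p)$, with mean $2m\to\infty$. So the Type-II error vanishes.

Under $\calH_0$, fix $f$. The hosts outside $f(A)$ are heavy independently, each with probability at most $|B|\bar q/b$. By Lemma~\ref{lem:g}(a),(c), the expected number of heavy hosts is at most
\[
\frac{n|B|\bar q}{b}\le O(m)\cdot\frac{ne^{-g(d,y)}}{b}\le m\,n^{-\eps/2}.
\]
The Chernoff bound and a union bound over $f$ show that the Type-I error is at most $n^{|A|}(en^{-\eps/2})^m\to0$.
\end{proof}

\section{Conclusion and Outlook}\label{sec:out}

We have located the sharp threshold for semi-random detection for graphs without large bicliques, and the sharp worst-case threshold for every polynomial bound $n^\beta$, $\beta<1$, on the degrees. The maximum density determines the threshold when degrees are subpolynomial. For polynomial degrees, vertices that retain unusually many edges and vertices that share neighborhoods can each lower it by a constant factor. Three questions remain open.
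\begin{enumerate}
\item \emph{Large bicliques.} When $b_s(\Gamma)$ is polynomial in $n$, Theorems~\ref{thm:LB} and~\ref{thm:UB} leave a window of width $\log b_s(\Gamma)$ for $\Lambda(\Gamma)$. We resolve it for the complete bipartite graphs of Example~\ref{ex:bip}, but not for every graph.
\item \emph{Spanning graphs of polynomial degree.} Our embedding discards $o(n)$ hosts. We expect that the assumption $|v(\Gamma)|\le(1-\eps)n$ in the first case of Theorem~\ref{thm:LB} can be dropped.
\item \emph{Efficient tests.} Our tests use exhaustive search, and we do not improve the polynomial-time guarantee of \cite{EH25b}.
\end{enumerate}

\begin{thebibliography}{ALWZ21}
\bibitem[ACV14]{ACV14} E.~Arias-Castro and N.~Verzelen. Community detection in dense random networks. \emph{Ann. Statist.}, 42, 2014.
\bibitem[ALWZ21]{ALWZ21} R.~Alweiss, S.~Lovett, K.~Wu, and J.~Zhang. Improved bounds for the sunflower lemma. \emph{Ann. of Math.}, 194, 2021.
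\bibitem[BI13]{BI13} C.~Butucea and Yu.~I. Ingster. Detection of a sparse submatrix of a high-dimensional noisy matrix. \emph{Bernoulli}, 19, 2013.
\bibitem[CK25]{CK25} J.~Chhor and P.~Knight. Optimal community detection in dense bipartite graphs. arXiv:2505.18372, 2025.
\bibitem[DJ04]{DJ04} D.~Donoho and J.~Jin. Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.}, 32, 2004.
\bibitem[EH25a]{EH25a} D.~Elimelech and W.~Huleihel. Detecting arbitrary planted subgraphs in random graphs. arXiv:2503.19069, 2025.
\bibitem[EH25b]{EH25b} D.~Elimelech and W.~Huleihel. Robust detection of planted subgraphs in semi-random models. arXiv:2508.02158, 2025.
\bibitem[FK00]{FK00} U.~Feige and R.~Krauthgamer. Finding and certifying a large hidden clique in a semirandom graph. \emph{Random Structures Algorithms}, 16, 2000.
\bibitem[FKNP21]{FKNP21} K.~Frankston, J.~Kahn, B.~Narayanan, and J.~Park. Thresholds versus fractional expectation-thresholds. \emph{Ann. of Math.}, 194, 2021.
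\bibitem[Hul26]{Hul26} W.~Huleihel. Recovery of planted subgraphs. arXiv:2607.00897, 2026.
\bibitem[LPRZ25]{LPRZ25} D.~Lee, F.~Pernice, A.~Rajaraman, and I.~Zadik. The fundamental limits of recovering planted subgraphs. arXiv:2503.15723, 2025.
\bibitem[MNSZ22]{MNSZ22} E.~Mossel, J.~Niles-Weed, N.~Sun, and I.~Zadik. On the second Kahn--Kalai conjecture. Preprint, 2022.
\bibitem[Ope26]{Ope26} OpenAI. The second Kahn--Kalai conjecture. Preprint, \texttt{github.com/openai/math}, 2026.
\bibitem[PP24]{PP24} J.~Park and H.~T. Pham. A proof of the Kahn--Kalai conjecture. \emph{J. Amer. Math. Soc.}, 37, 2024.
\bibitem[RHS23]{RHS23} A.~Rotenberg, W.~Huleihel, and O.~Shayevitz. Planted bipartite graph detection. arXiv:2302.03658, 2023.
\bibitem[Rio00]{Rio00} O.~Riordan. Spanning subgraphs of random graphs. \emph{Combin. Probab. Comput.}, 9, 2000.
\bibitem[Str65]{Str65} V.~Strassen. The existence of probability measures with given marginals. \emph{Ann. Math. Statist.}, 36, 1965.
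\bibitem[Tra26]{Tra26} T.~Tran. Fractional expectation thresholds and the ``second'' Kahn--Kalai conjecture. arXiv:2609.20546, 2026.
\bibitem[Yan26]{Yan26} J.-Q. Yang. Graph decompositions at the expectation threshold. arXiv:2609.20864, 2026.
\bibitem[Zhu25]{Zhu25} M.~Zhukovskii. Sharp thresholds for spanning regular subgraphs. arXiv:2502.14794, 2025.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:g}}\label{app}

For $t,t_0>1$ and $t'=\max\{t,t_0\}$, the monotonicity of $D_t$ gives
\begin{equation}\label{eq:tprime}
dD_{t'}+\frac{y+y'}{t'-1}\le dD_t+\frac y{t-1}+d(D_{t_0}-D)+\frac{y'}{t_0-1}.
\end{equation}

\paragraph{Part (a).} All claims but the last follow from the definition, since $D\le D_t\le D_\infty$ and $D_t\to D$ as $t\downarrow1$. For the last, take the infimum over $t$ in \eqref{eq:tprime}, and let $t_0\downarrow1$ sufficiently slowly with $n$.

\paragraph{Part (b).} Fix $t_0>1$ with $K(D_{t_0}-D)\le\delta/4$. By \eqref{eq:tprime} with $y'=0$, there is $t'\ge t_0$ such that $dD_{t'}+y/(t'-1)\le g(d,y)+(\delta/2)\log n$. Since $\E e^{(t'-1)X_d}=e^{(t'-1)dD_{t'}}$, Markov's inequality gives the claim with $c=(t_0-1)\delta/2$.

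\paragraph{Part (c).} Put $w(r)=r\log\frac pq+(1-r)\log\frac{1-p}{1-q}$. We first find $r\in[p,1]$ with
\[
d\cdot\KL(r\|p)\le y\quad\text{and}\quad d\cdot w(r)\ge g(d,y).
\]
If $y=0$, take $r=p$. If $y\ge d\log(1/p)$, take $r=1$. Otherwise consider $r_t=p^tq^{1-t}e^{-(t-1)D_t}$, which moves continuously from $p$ to $1$ as $t$ goes from $1$ to $\infty$. A direct calculation gives $\KL(r_t\|p)=(t-1)(w(r_t)-D_t)$. Choose $t$ with $d\cdot\KL(r_t\|p)=y$. Then $d\cdot w(r_t)=dD_t+y/(t-1)\ge g(d,y)$, so $r=r_t$ works.

Let $j=\lfloor rd\rfloor$. The likelihood ratio of a vector with $k$ ones is $e^{d\cdot w(k/d)}$, and it grows by the factor $\frac{p(1-q)}{q(1-p)}$ when $k$ increases by one. It is therefore at least $\frac{q(1-p)}{p(1-q)}e^{g(d,y)}$ for all $k\ge j$, which gives the bound on $\bar q$.

If $j\le pd$, then $\bar p\ge1/2$, because $\s{Bin}(d,p)$ has a median that is at least $\lfloor pd\rfloor$. If $j>pd$, the standard lower bound on a binomial probability gives
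\[
\bar p\ge\frac{e^{-d\cdot\KL(j/d\|p)}}{d+1}\ge\frac{e^{-y}}{d+1}.
\]
In both cases the bound on $\bar p$ holds.\qed

\end{document}
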